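# Infeasibility detection with fewer than √n Newton systems: a randomized oracle bound for linear constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the constraints $A^\top x=b$, $x\ge0$ in $n$ variables, where $A$ is accessible only through the solution of Newton systems with a positive definite leading block chosen by the algorithm. Interior point methods find an $\varepsilon$-feasible point or an $\varepsilon$-certificate of infeasibility with $\mathrm O(\sqrt n\log(1/\varepsilon))$ such systems. We prove that the exponent $1/2$ is not optimal. There is a randomized algorithm, whose output is always correct, that solves $\mathrm O(n^{1/2-1/6000}\log(1/\varepsilon))$ systems on average. No strict feasibility, boundedness or nondegeneracy is assumed. The result concerns oracle complexity in exact arithmetic. The leading blocks may be dense, and they are selected by a minimax argument that gives no polynomial bound on the remaining computations.

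**KEYWORDS**

infeasibility detection, interior point method, oracle complexity, linear programming, randomized algorithm

## 1. Introduction

A solver applied to a model with no feasible point should report this quickly, and its effort is commonly measured by the number of Newton systems that it solves. We study this number for the linear constraints

$$A^\top x=b,\qquad x\ge 0, \tag{1}$$

where $A\in\mathbb R^{n\times m}$ has full column rank. The vector $b$ is given. The matrix $A$ is known only through an oracle which receives a symmetric positive definite matrix $H$ and a right-hand side, and returns the solution of

$$\begin{pmatrix}H&A\\A^\top&0\end{pmatrix}\begin{pmatrix}u\\y\end{pmatrix}=\begin{pmatrix}r_1\\r_2\end{pmatrix}. \tag{2}$$

Each right-hand side counts as one Newton system. All other computations are exact and free.

The classical bound is $\mathrm O(\sqrt n\log(1/\varepsilon))$. It goes back to Renegar [20], and the homogeneous method of Ye et al. [25] attains it without a feasible starting point. Lee and Sidford [15] replaced $\sqrt n$ by the square root of the rank, up to logarithmic factors, which leaves the exponent unchanged when $m$ is proportional to $n$. Smaller exponents are known for special problems, such as unit capacity flows [16] and M-matrices [24], or at the price of a polynomial dependence on $1/\varepsilon$ [8]. Lower bounds for particular families of interior point methods appear in [2, 10, 17, 22]. For the oracle that only multiplies by the matrix, see [9, 11, 14].

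In nonlinear optimization, rapid infeasibility detection means fast local convergence to an infeasible stationary point [6, 7]. Armand and Tran [4] obtained it for an interior point method. Their primal-dual system contains an augmented Lagrangian term, and its barrier and penalty parameters remain fixed while infeasibility is being detected. Such asymptotic results do not bound the total number of Newton systems. This leads us to ask whether a regularized system with fixed parameters can lower that total, at least for linear constraints.

We show that it can when randomization is allowed. With an expected number

$$\mathrm O\big(n^{1/2-1/6000}\log(1/\varepsilon)\big)$$

of systems (2), one can find either $x$ with $A^\top x=b$ and $x\ge-\varepsilon e$, or $y$ with $b^\top y=-1$ and $Ay\ge-\varepsilon e$ (Theorem 5.2). We know of no earlier bound for general linear constraints with an exponent below $1/2$ and a logarithmic dependence on $1/\varepsilon$. The theorem gives no running time bound. It uses dense matrices $H$ and a strategy whose existence follows from the minimax and Brouwer theorems. We have not tried to optimize the exponent.

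The proof divides the work into proximal subproblems and reuses the same random samples of the constraints for all of them. Each subproblem changes only a few small variables by a large amount. A sample therefore provides an approximate linear model of the subproblem, valid outside a subspace of dimension close to $\sqrt n$. We then show that such a model permits a smaller number of Newton systems.

Several ingredients come from earlier work. The outer iteration is a Bregman proximal method [12], and Karmarkar et al. [14] combine proximal steps with a learned model of a matrix. Randomness is reused by shifted rounding, as in Saks and Zhou [21]; see also [13]. The passage through a Bayesian problem follows Bubeck et al. [5], and conditioning on a random number of observations is used in [19]. The normalization in Lemma 4.3 is in the spirit of Tyler [23]. The comparison of trace, rank and Frobenius norm in Lemma 4.4 is a classical device [3].

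Section 2 describes the algorithm and Section 3 analyses its outer iterations. Section 4 constructs the predictor used in the subproblems. The complexity bounds are proved in Section 5.

### Notation

The vector of ones is $e$ and the unit vectors are $e_j$. Inequalities and scalar functions act componentwise. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. The notation $\tilde{\mathrm O}$ hides powers of $\ln n$, and all hidden constants are absolute. Unless stated otherwise, $n$ exceeds an absolute constant. For positive vectors we set

$$\mathcal D(z,z')=\sum_j\Big(z_j\ln\frac{z_j}{z'_j}-z_j+z'_j\Big).$$

The inequality $\|\sqrt z-\sqrt{z'}\|^2\le\mathcal D(z,z')$ holds term by term. A *rounded* vector has been rounded to the grid $n^{-100}\mathbb Z^n$. An error is *negligible* if it is $\mathrm O(n^{-5})$.

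## 2. Algorithm

We work with an unknown subspace $L\subset\mathbb R^n$. A *query* consists of a positive definite matrix $M$ and a vector $r$. Its answer is $P_Mr$, where $P_M$ is the orthogonal projector onto $M^{-1/2}L$. We write $P=P_I$. For the subspace associated with (1), a query costs two Newton systems (see Section 5).

The algorithm consists of phases. A phase computes $\xi\in L$, $\eta\in L^\perp$ and $d>0$ such that

$$\xi+\tfrac12e\ge d\qquad\text{and}\qquad\eta+\tfrac12e\ge d^{-1}. \tag{3}$$

The parameters are

$$g=\lfloor n^{1/5000}\rfloor,\quad K=\sqrt n,\quad B=g^{360},\quad \sigma=\frac{B}{16\ln n},\quad h=g^{181},\quad q=\lceil K/g\rceil .$$

Note that $K\ge g^{2500}$. Our goal is to complete a phase with $\tilde{\mathrm O}(K/g)$ queries.

For $\theta\in\mathbb R^n$, let $x(\theta)=\exp(\theta)$, $s(\theta)=\exp(-\theta)$ and $z(\theta)=(x(\theta),s(\theta))$. All complementarity products are thus equal to one. Given a proximal center $\lambda$, consider the system

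$$\begin{aligned}\xi_\lambda(\theta)&:=x(\theta)+\sigma(\theta-\lambda)-\tfrac14e\in L,\\ \eta_\lambda(\theta)&:=s(\theta)-\sigma(\theta-\lambda)-\tfrac14e\in L^\perp.\end{aligned} \tag{4}$$

The term $\sigma(\theta-\lambda)$ plays the regularizing role of the augmented Lagrangian term in [4]. We compare two points by means of

$$\Gamma(\theta,\theta'):=-\big(\xi_\lambda(\theta)-\xi_\lambda(\theta')\big)^\top\big(\eta_\lambda(\theta)-\eta_\lambda(\theta')\big).$$

With $x=x(\theta)$, $x'=x(\theta')$ and so on, this is a sum of three nonnegative terms:

$$\Gamma(\theta,\theta')=2\sum_j\big(\cosh(\theta_j-\theta_j')-1\big)+\sigma(x-x'-s+s')^\top(\theta-\theta')+\sigma^2\|\theta-\theta'\|^2. \tag{5}$$

The first lemma provides a deterministic corrector.

**Lemma 2.1.** *The system (4) has a unique solution $\theta^*$. Suppose that $\lambda$, $\theta^*$ and a starting point $\tilde\theta$ have sup norm at most $3\ln n$. Then a deterministic procedure computes $\theta^*$ to within $n^{-20}$ using $\tilde{\mathrm O}\big(1+\sigma^{-1}\Gamma(\tilde\theta,\theta^*)^{1/2}\big)$ queries.*

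*Proof.* The map sending $[\xi_\lambda]_j$ to $-[\eta_\lambda]_j$ is an increasing bijection of $\mathbb R$. Its primitive $f_j$ is therefore strictly convex and grows superlinearly. For $t\in[0,1]$, the conditions

$$\xi_\lambda(\theta)-t\xi_\lambda(\tilde\theta)\in L,\qquad \eta_\lambda(\theta)-t\eta_\lambda(\tilde\theta)\in L^\perp \tag{6}$$

characterize the minimizer of $\sum_jf_j(\xi_j)+t\eta_\lambda(\tilde\theta)^\top\xi$ on $t\xi_\lambda(\tilde\theta)+L$. They have a unique solution $\theta(t)$, with $\theta(0)=\theta^*$ and $\theta(1)=\tilde\theta$.

Write $\xi(t),\eta(t)$ for the corresponding vectors, and put $u=\xi(1)-\xi(0)$, $u'=\eta(1)-\eta(0)$. The vectors $\xi(t)-\xi(t')-(t-t')u$ and $\eta(t)-\eta(t')-(t-t')u'$ are orthogonal. Hence

$$\Gamma(\theta(t),\theta(t'))=(t-t')(\psi(t)-\psi(t')),\qquad \psi(t):=t\,u^\top u'-u^\top\eta(t)-u'^\top\xi(t).$$

Thus $\psi$ is nondecreasing, with total increase $\Gamma(\tilde\theta,\theta^*)$. By (5) and the Cauchy–Schwarz inequality, the path $\theta(\cdot)$ has length at most $\sigma^{-1}\Gamma(\tilde\theta,\theta^*)^{1/2}$. The first term of (5) also shows that $\|\theta(t)\|_\infty=\mathrm O(\ln n)$.

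Suppose that $\theta'$ approximates $\theta(t_0)$ to within $n^{-20}$. Outside $[\theta'_j-1,\theta'_j+1]$, replace the $j$th components of $\xi_\lambda(\cdot)$ and $\eta_\lambda(\cdot)$ by their tangent lines. Let $\hat\theta(t)$ solve the modified system (6), with the shifts unchanged. Then $\hat\theta(t_0)=\theta(t_0)$, and $\hat\theta(t)=\theta(t)$ whenever $\|\hat\theta(t)-\theta'\|_\infty\le1$.

We have $f_j''=(s_j+\sigma)/(x_j+\sigma)$, so each modified second derivative stays within a constant factor of its value at $\theta'$. The projected gradient method in this diagonal metric computes $\hat\theta(t)$ to within $n^{-20}$ in $\mathrm O(\ln n)$ queries. Moreover, $\hat\theta$ is Lipschitz continuous with a constant polynomial in $n$.

If the computed value of $\|\hat\theta(0)-\theta'\|_\infty$ is at most $1/2$, we stop. Otherwise $\mathrm O(\ln n)$ bisections give $t<t_0$ with $\|\hat\theta(t)-\theta'\|_\infty\in[1/4,3/4]$, and we continue from there. Each such step covers a length of at least $1/5$ on the path. $\square$

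A *sketch* is a list of $2q$ independent uniform vectors $\zeta\in\{-1,1\}^n$, together with the rounded vectors $P\zeta$. Let

$$\mathcal V=\{2^i/B:\ i=0,1,2,\dots,\ \ 2^i/B\le2g^{-238}\}.$$

The algorithm calls a *predictor*, constructed in Proposition 4.5. It uses a sketch and a guess $v\in\mathcal V$ for the size of the step, and returns a starting point for the corrector.

**Algorithm 1** (one phase)

1. Compute $\lceil3\log_2n\rceil$ independent sketches. Set $\theta_0=0$.
2. For $k=0,\dots,B-1$, set $\lambda=\theta_k$ and do the following.
   - (a) Query $P$ on $e$, $x(\lambda)$, $s(\lambda)$, and on each $e_j$ with $\max\{x_j(\lambda),s_j(\lambda)\}>hK$, reusing earlier answers. Let $\mathcal Y$ be the span of these vectors and their images.
   - (b) Run the following procedures in turn, one query at a time, until one of them stops: the corrector started from $\lambda$ and, for each sketch and each $v\in\mathcal V$, the predictor followed by the corrector.
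   - (c) Draw $u$ uniformly from $\{0,n^{-3},\dots,1-n^{-3}\}$. Round each component of the result down to $n^{-10}(\mathbb Z+u)$ to obtain $\theta_{k+1}$.
3. Set $d=\frac1B\sum_{k=1}^Bx(\theta_k)$ and $d'=\frac1B\sum_{k=1}^Bs(\theta_k)$. Return $d$ and
$$\xi=P\big(d+\tfrac\sigma B\theta_B-\tfrac14e\big),\qquad \eta=(I-P)\big(d'-\tfrac\sigma B\theta_B-\tfrac14e\big).$$

Step 2(c) ensures that, with high probability, the iterates coincide with a sequence that does not depend on the sketches. This is why the same sketches can serve for all $B$ subproblems.

## 3. Analysis of the outer iterations

Let $\theta_k^*$ be the solution of (4) for $\lambda=\theta_k$, and define $v_k$ by

$$nv_k=\mathcal D\big(z(\theta_k^*),z(\theta_k)\big)+\sigma\|\theta_k^*-\theta_k\|^2.$$

**Lemma 3.1.** *Suppose that $\theta_0=0$ and $\|\theta_{k+1}-\theta_k^*\|_\infty\le n^{-9}$ for $k<B$.*

*(i) We have $\sum_kv_k=\mathrm O(\ln n)$. The vectors $z(\theta_k)$ and $z(\theta_k^*)$ have $\ell_1$ norm $\mathrm O(n\ln n)$, so that $\theta_k$ and $\theta_k^*$ have sup norm at most $2\ln n$.*

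*(ii) Step 2(a) makes $\tilde{\mathrm O}(K/g)$ queries in total.*

*(iii) $\Gamma(\theta_k,\theta_k^*)\le n+\tilde{\mathrm O}(Bn\sqrt{v_k})$.*

*(iv) The output of Step 3 satisfies (3).*

*Proof.* (i) Let $x^\sharp$ minimize $\frac14e^\top x-\sum_j\ln x_j$ on $\frac14e+L$, and put $s^\sharp=1/x^\sharp$ and $z^\sharp=(x^\sharp,s^\sharp)$. Then $s^\sharp\in\frac14e+L^\perp$, and orthogonality gives $\|z^\sharp\|_1=17n/4$. The function $\Phi(\theta)=\mathcal D(z^\sharp,z(\theta))$ therefore satisfies $\Phi(0)=\mathrm O(n\ln n)$.

Write $(x,s)=z(\theta_k^*)$ and $w_k=\sigma(\theta_k^*-\theta_k)$. We have $\nabla\Phi(\theta_k^*)=(x-x^\sharp)-(s-s^\sharp)$. Since $x-x^\sharp+w_k$ is orthogonal to $s-s^\sharp-w_k$,

$$-w_k^\top\nabla\Phi(\theta_k^*)=\|w_k\|^2-(x-x^\sharp)^\top(s-s^\sharp)\ge\|w_k\|^2.$$

Consequently,

$$\Phi(\theta_k)-\Phi(\theta_k^*)=-\sigma^{-1}w_k^\top\nabla\Phi(\theta_k^*)+\mathcal D\big(z(\theta_k^*),z(\theta_k)\big)\ge nv_k .$$

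We also have $\|z(\theta)\|_1\le2\|z^\sharp\|_1+2\Phi(\theta)$. As long as $\Phi=\mathrm O(n\ln n)$, replacing $\theta_k^*$ by $\theta_{k+1}$ changes $\Phi$ negligibly. Assertion (i) follows by induction and summation.

(ii) By the Cauchy–Schwarz inequality and (i),

$$\|z(\theta_k^*)-z(\theta_k)\|_1=\tilde{\mathrm O}(n\sqrt{v_k}). \tag{7}$$

Summing over $k$ gives $\sum_j\max_kz_j(\theta_k)=\tilde{\mathrm O}(n\sqrt B)$. The number of unit vectors queried is thus $\tilde{\mathrm O}(n\sqrt B/(hK))=\tilde{\mathrm O}(K/g)$. The other queries number at most $3B$.

(iii) There are vectors $u,u'$ with $x(\theta_k)+u-\frac14e\in L$ and $s(\theta_k)-u'-\frac14e\in L^\perp$. For $k=0$ take $u'=-u=\frac34e$. For $k\ge1$, both can be taken negligibly close to $w_{k-1}$. In either case their sup norms are $\mathrm O(B)$, their squared norms are $\tilde{\mathrm O}(Bn)$, and $-u^\top u'\le\frac14\|u-u'\|^2\le n$.

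Put $X=x(\theta_k^*)-x(\theta_k)+w_k$ and $S=s(\theta_k^*)-s(\theta_k)-w_k$. Then $X-u\in L$ and $S+u'\in L^\perp$, so that

$$\Gamma(\theta_k,\theta_k^*)=-X^\top S=u'^\top X-u^\top S-u^\top u'.$$

We conclude with (7) and $\|w_k\|^2\le Bnv_k$.

(iv) Average (4) over $k$. The two vectors projected in Step 3 are seen to be negligibly close to $L$ and $L^\perp$, respectively. Since $\frac\sigma B\|\theta_B\|_\infty\le\frac18$, we get $\xi\ge d-\frac12e$ and $\eta\ge d'-\frac12e$. Finally, $d'\ge d^{-1}$ by convexity. $\square$

## 4. Construction of the predictor

### 4.1. Assumptions and basic results

Fix $v\in\mathcal V$ and $\lambda$ with $\|z(\lambda)\|_1\le n\ln^2n$. Fix also a subspace $\mathcal Y$ of dimension at most $K$ that contains the vectors queried in Step 2(a), and a prescribed linear map from $\mathcal Y$ to itself. We call $L$ *admissible* if it satisfies the following two assumptions.

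**Assumption 1.** *The restriction of $P$ to $\mathcal Y$ is the prescribed map.*

**Assumption 2.** *The solution $\theta^*$ of (4) satisfies $\mathcal D(z(\theta^*),z(\lambda))+\sigma\|\theta^*-\lambda\|^2\le nv$.*

Set $\Lambda=vK$ and $T=\lceil\Lambda/g\rceil$, so that $Kg^{-361}\le T\le K$. Throughout this section we use the scaled vectors

$$z=(x,s)=\frac{z(\theta^*)}K,\qquad z^0=(x^0,s^0)=\frac{z(\lambda)}K,\qquad w=\frac{\sigma(\theta^*-\lambda)}K,$$

together with $\xi=\xi_\lambda(\theta^*)/K\in L$ and $\eta=\eta_\lambda(\theta^*)/K\in L^\perp$. For admissible $L$ we have $\|\theta^*\|_\infty\le2\ln n$ and

$$\mathcal D(z,z^0)\le\Lambda,\qquad\|z\|_1=\tilde{\mathrm O}(K),\qquad\|w\|^2\le B,\qquad\|w\|_\infty\le B/K. \tag{8}$$

The predictor will use only finitely many possible queries. Let $\mathcal M=\{M:n^{-7}I\preceq M\preceq n^7I\}$. By compactness, there are finitely many matrices $M_i\in\mathcal M$, including $I$, and a continuous partition of unity $(\chi_i)$ on $\mathcal M$ such that $\frac12M\preceq M_i\preceq2M$ whenever $\chi_i(M)>0$. A *grid query* uses one of the $M_i$ and a rounded vector of norm at most $n^5$. Only its rounded answer is retained.

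Until Proposition 4.5, $L$ is random, with a known distribution on finitely many admissible subspaces. After each observation, this distribution is replaced by the conditional one. A bar denotes a mean under the current distribution. The superscript $+$ denotes a value after the next answer, and $\Delta x=\bar x^+-\bar x$, and so on. The *gap* of the current distribution is

$$\gamma=-\mathbb E\,(\xi-\bar\xi)^\top(\eta-\bar\eta).$$

**Lemma 4.1.** *(i) If $\theta^*$ and $\theta^{*\prime}$ come from two independent samples, then $\mathbb E\,\Gamma(\theta^*,\theta^{*\prime})=2n\gamma$. Moreover, $\bar x^\top\bar s\le\gamma+1$ and $\gamma\le n^2$.*

*(ii) Let $\bar z_0,\bar z_1,\dots$ be the means along a finite sequence of observations. Then*

$$\mathbb E\sum_t\big\|\sqrt{\bar z_{t+1}}-\sqrt{\bar z_t}\big\|^2\le\Lambda,\qquad \mathbb E\sum_t\big(\sqrt{\bar z_{t+1,j}}-\sqrt{\bar z_{t,j}}\big)^2\le4\bar z_{0,j}\ln n .$$

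*For $\beta>0$, the expected number of indices $j$ with $\bar z_{0,j}\le\beta/4$ and $\max_t\bar z_{t,j}>\beta$ is at most $4\Lambda/\beta$.*

*(iii) Define $\ell_M=\Delta\xi^\top M^{-1}\Delta\xi+\Delta\eta^\top M\Delta\eta$. Consider the grid query with the matrix $M=M_i$ and the rounding $r$ of $M^{-1/2}\bar\xi+M^{1/2}\bar\eta$. For every possible answer, $\gamma^+\le\frac12\ell_M+n^{-2}$.*

*Proof.* (i) The identity follows by expansion. The first term of (5) has expectation $2n(\bar x^\top\bar s-1)$, and the bound $\gamma\le n^2$ follows from (8).

(ii) The quantity $\mathbb E\,\mathcal D(\bar z_{t+1,j},\bar z_{t,j})$ is the increment of $\mathbb E\,\bar z_{t,j}\ln\bar z_{t,j}$. By Jensen's inequality, these increments sum to at most

$$\mathbb E\,\mathcal D(z_j,\bar z_{0,j})=\mathbb E\,z_j\ln(z_j/\bar z_{0,j})\le4\bar z_{0,j}\ln n .$$

The mean minimizes $\mathbb E\,\mathcal D(z,\cdot)$, so $\mathbb E\,\mathcal D(z,\bar z_0)\le\Lambda$. This gives the two inequalities. For the last assertion, stop the $j$th component when it first exceeds $\beta$. At that time its divergence from $\bar z_{0,j}$ is at least $\beta/4$.

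(iii) Put $u_\pm=M^{-1/2}\xi\pm M^{1/2}\eta$. Then $u_-=(2P_M-I)u_+$, and $2P_M-I$ is orthogonal. If $r'$ is the answer, it follows that $\|u_--(2r'-r)\|^2=\|u_+-r\|^2$ up to a negligible error. Let $\operatorname{Var}$ denote the trace of the covariance under the new distribution. Up to negligible errors,

$$4\gamma^+=\operatorname{Var}u_--\operatorname{Var}u_+\le\|\Delta u_+\|^2\le2\ell_M.\qquad\square$$

### 4.2. A linear model obtained from a sketch

The unknown matrices $I-P$ and $P$ annihilate $\xi$ and $\eta$, and their sum is $I$. The next lemma provides known matrices with approximately these properties, up to a correction of low rank.

**Lemma 4.2.** *Using part of a sketch and at most $T$ grid queries, one can determine matrices $F,G$ of norm at most one such that*

$$\operatorname{rank}(I-F-G^\top)\le T^{3/2}g^{-17} \tag{9}$$

*and $\mathbb E\,\mathcal R=\tilde{\mathrm O}(\Lambda g^{-27})$, where $\mathcal R:=\|F(x-x^0)\|^2+\|G(s-s^0)\|^2$. The expectation is over $L$, the sketch and the random choices of the procedure.*

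*Proof.* Let $\Pi_0$ be the projector onto $\mathcal Y$. It commutes with $P$. Put

$$Q=(I-P)(I-\Pi_0),\qquad Q'=P(I-\Pi_0).$$

By Assumption 1, $Q\zeta$ and $Q'\zeta$ can be computed from $P\zeta$. Since $e,x^0,s^0\in\mathcal Y$, we have $Q(x-x^0+w)=0$ and $Q'(s-s^0-w)=0$. Set

$$p=g^{-27},\quad a=g^{417},\quad\varphi=g^{-652},\quad J=\{j:p<\max\{x_j^0,s_j^0\}\le h\}.$$

Then $|J|=\tilde{\mathrm O}(K/p)$. Let $I_J$ be the coordinate projector onto $J$. A *probe* is a grid query of $P$ on a uniform sign vector supported on $J$.

*Step 1: construction.* Draw $i\in\{0,\dots,q-1\}$ and $i'\in\{0,\dots,T-1\}$ independently and uniformly. Read the first $q+i$ entries of the sketch, discard the others, and make $i'$ probes. Denote this information by $\mathcal F$, and let $\bar Q,\bar Q'$ be the conditional means of $Q,Q'$.

Let $\Pi$ be the projector onto the span of

- the vectors $\bar Qe_j$ and $\bar Q'e_j$ for $j\in J$;
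- the eigenvectors of $\mathbb E[QI_JQ\mid\mathcal F]$ and $\mathbb E[Q'I_JQ'\mid\mathcal F]$ with eigenvalue above $\varphi$.

These two matrices have trace at most $|J|$, so $\operatorname{rank}\Pi=\tilde{\mathrm O}(Kg^{679})$. Define $F=(I-\Pi)\bar Q$ and $G=(I-\Pi)\bar Q'$. Then

$$I-F-G^\top=\Pi_0+\Pi\bar Q+\bar Q'\Pi .$$

Since $T^{3/2}\ge Kg^{708}$, (9) holds. We now estimate $F(x-x^0)$. The argument for $G(s-s^0)$ is the same.

*Step 2: decomposition.* Components with $\max\{x_j^0,s_j^0\}>h$ are annihilated by $Q$ and $F$, and we ignore them. By (8),

$$\sum_j\frac{(x_j-x_j^0)^2}{x_j+x_j^0}\le2\Lambda .$$

Let $U$ consist of the components of $x-x^0$ that exceed $\max\{p,x_j^0\}$ in absolute value, rounded towards zero to multiples of $1/n$. Let $Y$ consist of the other components in $J$, and let $Z$ be the remainder. Then

$$\|U\|_1\le6\Lambda,\qquad\|Y\|^2\le6h\Lambda,\qquad\|Z\|^2+\|w\|^2=\mathrm O(p\Lambda).$$

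From $QU=-Q(Y+Z+w)$ we get $\|QU\|\le R:=3\sqrt{h\Lambda}$. The vector $U$ has at most $6\Lambda/p$ nonzero components. It therefore ranges over a fixed finite set $\mathcal U$ with

$$\ln|\mathcal U|=\tilde{\mathrm O}(\Lambda/p)=\tilde{\mathrm O}(qg^{-210}).$$

Put $y=FU$. Since $FY=0$, it suffices to prove that $\mathbb E\|y\|^2=\tilde{\mathrm O}(p\Lambda)$.

Let $\hat L$ be an independent copy of $L$ given $\mathcal F$, with associated matrix $\hat Q$. For a fixed vector $u$, the average of $(\zeta^\top u)^2$ over $q$ sign vectors lies in $[\frac12\|u\|^2,2\|u\|^2]$, except with probability $\exp(-\Omega(q))$ [1]. By a union bound, this holds for all $u\in Q\mathcal U$ and the first $q$ entries of the sketch. It also holds for all $u\in\hat Q\mathcal U$, because $(\hat L,\mathcal F)$ has the same law as $(L,\mathcal F)$. The two subspaces give the same rounded answers. Hence

$$\|\hat QU\|\le3R\quad\text{except with probability }\exp(-\Omega(q)). \tag{10}$$

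By Jensen's inequality, $\mathbb E\max\{\|y\|-3R,0\}^2$ is negligible.

We shall use two inequalities for laws $\mathsf P,\mathsf Q$ with Kullback–Leibler divergence at most $\iota$:

$$\begin{aligned}&(\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f)^2\le2\iota\,(\mathbb E_{\mathsf P}f^2+\mathbb E_{\mathsf Q}f^2),\\ &\mathbb E_{\mathsf P}f\le2\,\mathbb E_{\mathsf Q}f+2\iota\max f\quad\text{if }f\ge0.\end{aligned} \tag{11}$$

Both follow from $\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le\iota$. Negligible errors are omitted in the rest of the proof.

*Step 3: one more entry of the sketch.* Let $\mathsf P$ be the joint law of $\mathcal F$, $U$ and the next entry of the sketch. Let $\mathsf Q$ be the law obtained when this entry is answered by $\hat L$. Their divergence is the mutual information between $U$ and that entry, given $\mathcal F$. By the chain rule, averaged over $i$, it is at most $q^{-1}\ln|\mathcal U|=\tilde{\mathrm O}(g^{-210})$.

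Define $\delta=\bar QU-\mathbb E[QU\mid\mathcal F,U]$. Consider the statistic $f=(\zeta^\top\delta)(U^\top Q\zeta)$, where $Q\zeta$ is computed from the observed entry. Then $\mathbb E_{\mathsf Q}f-\mathbb E_{\mathsf P}f=\mathbb E\|\delta\|^2$. By (10) and $\mathbb E(\zeta^\top u)^4\le3\|u\|^4$, both second moments of $f$ are $\mathrm O(R^2\,\mathbb E\|\delta\|^2)$. The first inequality of (11) yields

$$\mathbb E\|\delta\|^2=\tilde{\mathrm O}(g^{-210}R^2)=\tilde{\mathrm O}(g^{-29}\Lambda). \tag{12}$$

*Step 4: one more probe.* Form $U'$ by keeping each nonzero $U_j$ independently with probability $\min\{1,|U_j|/a\}$, and dividing it by this probability. Given $U$, the vector $U'$ has mean $U$, and its $j$th component has variance at most $\min\{a|U_j|,a^2\}$. Its expected support size is at most $6\Lambda/a$, so its entropy is $\tilde{\mathrm O}(\Lambda/a)$.

Define $\mathsf P,\mathsf Q$ as before, using $U'$ and a further probe. By the chain rule, averaged over $i'$, their divergence is $\tilde{\mathrm O}(\Lambda/(aT))=\tilde{\mathrm O}(g/a)$. Put $y'=FU'$ and $f=\min\{(y'^\top Q\zeta)^2,R^2\}$. Since $\Pi y'=0$,

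$$\mathbb E_{\mathsf Q}f\le\varphi\,\mathbb E\|y'\|^2=\mathrm O\big(\varphi(R^2+a\Lambda)\big).$$

The Paley–Zygmund inequality gives $\mathbb E\min\{\|I_JQy'\|^2,R^2\}=\mathrm O(\mathbb E_{\mathsf P}f)$. Given $L$ and $\mathcal F$, the component of $I_JQy'$ in the direction of $I_JQy$ has mean $\|I_JQy\|$ and variance at most $a^2$. Combining these facts with (11) and the bound on $\|y\|$ after (10), we obtain

$$\mathbb E\|I_JQy\|^2=\tilde{\mathrm O}\big(\varphi a\Lambda+R^2g/a+a^2\big)=\tilde{\mathrm O}(g^{-235}\Lambda). \tag{13}$$

*Step 5: conclusion.* The vector $y$ is a function of $(\mathcal F,U)$, and $\|y\|^2=y^\top\bar QU$. Therefore

$$\mathbb E\|y\|^2=\mathbb E\,y^\top\delta-\mathbb E\,(I_JQy)^\top Y-\mathbb E\,y^\top Q(Z+w).$$

By (13), the middle term is $\tilde{\mathrm O}(\sqrt h\,g^{-235/2}\Lambda)=\tilde{\mathrm O}(p\Lambda)$. By (12), the other two are at most $\frac12\mathbb E\|y\|^2+\tilde{\mathrm O}(p\Lambda)$ together. $\square$

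### 4.3. Reduction of the gap

Suppose that the current gap satisfies $\gamma\ge1/(2g^2)$. By Lemma 4.1(i), $\bar x^\top\bar s\le3g^2\gamma$. An *outcome* $\omega$ consists of an index $i$ and an answer to the query of Lemma 4.1(iii) with the matrix $M_i$. It is *good* if

$$\gamma^+\ge\gamma/2,\qquad\big\|\sqrt{\bar z^+}-\sqrt{\bar z}\big\|\le g,\qquad \bar x^\top\bar s^++\bar s^\top\bar x^+\le g^3\gamma. \tag{14}$$

We choose the matrix of the query so as to balance the primal and dual effects of its own answer.

**Lemma 4.3.** *There are a distribution for the index $i$ and weights $\kappa_\omega\in[0,2/\sqrt\gamma]$, equal to zero unless $\omega$ is good, with the following property. Let $\pi$ be the probability of a good outcome, and consider the matrix with entries*

$$\sqrt{\Pr(\omega)\Pr(\omega')}\;\kappa_\omega\kappa_{\omega'}\,\Delta\xi(\omega)^\top\Delta\eta(\omega'). \tag{15}$$

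*After removal of any rows of total probability $\beta$ and any columns of total probability $\beta'$, its nuclear norm is at least $\pi/2-\sqrt\beta-\sqrt{\beta'}-n^{-2}$.*

*Proof.* Given $M\in\mathcal M$, choose $i$ with probability $\chi_i(M)$. For good outcomes set $\kappa_\omega^{-2}=\max\{\ell_M(\omega),\gamma/4\}$. If such an outcome has positive probability, Lemma 4.1(iii) gives $\ell_M\ge\frac12\ell_{M_i}\ge\gamma/4$, so that $\kappa_\omega^2\ell_M(\omega)=1$.

The matrices

$$C_1=\mathbb E\,\kappa^2\Delta\xi\Delta\xi^\top+n^{-10}I,\qquad C_2=\mathbb E\,\kappa^2\Delta\eta\Delta\eta^\top+n^{-10}I$$

depend continuously on $M$, and their eigenvalues lie in $[n^{-10},n^2]$. The positive definite solution $M'$ of $M'C_2M'=C_1$ is thus a continuous function of $M$, with eigenvalues in $[n^{-6},n^6]$. Brouwer's theorem provides $M\in\mathcal M$ with $M'=M$. We use this matrix.

Let $X$ and $S$ have the rows $\sqrt{\Pr(\omega)}\,\kappa_\omega M^{-1/2}\Delta\xi(\omega)$ and $\sqrt{\Pr(\omega)}\,\kappa_\omega M^{1/2}\Delta\eta(\omega)$. The matrix (15) is $XS^\top$. We have $\|X\|_F^2+\|S\|_F^2=\pi$ and $X^\top X-S^\top S=n^{-10}(M-M^{-1})$.

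The Powers–Størmer inequality [18] states that $\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_*$ for positive semidefinite matrices. It gives

$$\|XS^\top\|_*\ge\operatorname{tr}\big((X^\top X)^{1/2}(S^\top S)^{1/2}\big)\ge\pi/2-n^{-2}.$$

The row $\omega$ of $X$ or $S$ has squared norm at most $\Pr(\omega)$. The removals therefore cost at most $\sqrt\beta+\sqrt{\beta'}$. $\square$

The next lemma is the main step. If these queries failed to reduce the gap, many independent runs would produce a matrix with large diagonal blocks, a small Frobenius norm and nearly low rank. These three properties are incompatible.

**Lemma 4.4.** *Let $F,G$ be fixed matrices satisfying (9). Suppose that the current distribution has gap $\gamma_0\ge g^{-2}$ and satisfies $\mathbb E\,\mathcal R\le\Lambda g^{-26}$. With probability at least $1-1/\ln^2n$, repeated use of the query of Lemma 4.3 brings the gap below $\gamma_0/2$ within $T$ queries.*

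*Proof.* A *run* stops when the gap falls below $\gamma_0/2$, or after $T$ queries. A *node* is a stage of a run at which a query is made. Suppose that a run fails with probability greater than $1/\ln^2n$.

*Step 1: good outcomes are frequent.* In a failed run the gap stays in $[g^{-2}/2,n^2]$. The first condition of (14) then holds at least once in every $\mathrm O(\ln n)$ consecutive queries. By Lemma 4.1(ii), the second condition fails at most $\Lambda/g^2\le T/g$ times on average. By Markov's inequality, the third fails with probability at most $6/g$ at each node.

Hence the expected sum of $\pi$ over the nodes is $\Omega(T/\ln^3n)$. There is thus a number $\gamma_*\ge\gamma_0/2$ such that the nodes with gap in $[\gamma_*,2\gamma_*)$ contribute $\Omega(T/\ln^4n)$. We call these nodes *selected*.

Consider $N=\lceil\sqrt T\rceil$ independent runs, each with its own sample of $L$. They serve only for the analysis. For an outcome at a node, let $x^\circ$ be $\Delta x$ with the components where $\bar x_j>g^{18}$ set to zero. Define $s^\circ$ likewise. With $\rho=|\sqrt{\bar x^+}-\sqrt{\bar x}|$, a good outcome satisfies

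$$|\Delta x_j|\le\rho_j\big(2\sqrt{\bar x_j}+\rho_j\big),\qquad|x_j^\circ|\le3g^9\rho_j,\qquad\|\rho\|\le g, \tag{16}$$

and similarly for $s$.

Form a matrix $\mathbf C$ whose rows and columns are indexed by all pairs consisting of a selected node and a possible outcome at that node. Its entries are

$$\sqrt{\Pr(\omega)\Pr(\omega')}\;\kappa_\omega\kappa_{\omega'}\,x^\circ(\omega)^\top s^\circ(\omega'),$$

where each probability is conditional on its node. If $x^\circ,s^\circ$ are replaced by any vectors $u,u'$, a submatrix of the resulting matrix has nuclear norm at most

$$\frac4{\gamma_*}\Big(\sum\Pr(\omega)\|u(\omega)\|^2\Big)^{1/2}\Big(\sum\Pr(\omega')\|u'(\omega')\|^2\Big)^{1/2}. \tag{17}$$

The sums run over the good outcomes among its rows and columns.

*Step 2: the diagonal blocks.* We compare the block of $\mathbf C$ at one node with (15). Recall that $\Delta\xi=\Delta x+\Delta w$ and $\Delta\eta=\Delta s-\Delta w$.

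Let $W=\operatorname{diag}(e+\bar x+\bar s)$. For good outcomes, $W^{-1/2}\Delta x$ and $W^{-1/2}\Delta s$ have norm at most $3g^2$. By (8), $\|W^{1/2}\Delta w\|^2\le\|\Delta w\|^2+\tilde{\mathrm O}(B^2/K)$, and the expected sum of $\|\Delta w\|^2$ over a run is at most $B$. By (17), the terms containing $\Delta w$ contribute $\tilde{\mathrm O}(g^4B\sqrt T)=\mathrm O(T/g)$ per run to the expected sum of the nuclear norms of the blocks.

On the components with $\bar x_j>g^{18}$, (14) and (16) give

$$\sum_j\frac{\Delta x_j^2}{\bar x_j}\le9g^2,\qquad\sum_j\bar x_j\Delta s_j^2\le g^{-18}\big(\bar x^\top\bar s+\bar x^\top\bar s^+\big)^2=\mathrm O(g^{-12}\gamma_*^2).$$

By (17), these components contribute $\mathrm O(g^{-5})$ per node. The same holds for the remaining components with $\bar s_j>g^{18}$. In total, the diagonal blocks of $\mathbf C$ differ from the matrices (15) by $\mathrm O(NT/g)$ in expected summed nuclear norm.

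*Step 3: the Frobenius norm.* Fix a column, given by a node $\nu'$ and a good outcome $\omega'$. Put $c=|s^\circ(\omega')|$, so that $\|c\|_\infty\le3g^{10}$. Say that a node *follows* $\nu'$ if it lies in another run, or in the same run and not before $\nu'$.

Condition on the history up to $\nu'$. The vector $c$ is then fixed, whatever outcome actually occurs. Along the following nodes of each run, $c^\top\bar x$ is a nonnegative martingale. The initial values of these martingales sum to at most

$$\vartheta=c^\top\bar x_{\nu'}+Nc^\top\bar x_0 ,$$

where $\bar x_0$ is the mean at the start of the runs. Remove the column if $c^\top\bar x>g^{14}\gamma_*$ at some following node. By the maximal inequality, this has probability at most $\vartheta/(g^{14}\gamma_*)$.

At a node where $c^\top\bar x\le g^{14}\gamma_*$, every good outcome satisfies

$$\big(x^{\circ\top}s^\circ(\omega')\big)^2\le\sum_jc_j\rho_j^2\;\sum_jc_j\big(2\sqrt{\bar x_j}+\rho_j\big)^2=\mathrm O(g^{14}\gamma_*)\sum_jc_j\rho_j^2 .$$

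By Lemma 4.1(ii), the expected sum of $\sum_jc_j\rho_j^2$ over the following nodes is at most $4\vartheta\ln n$. The retained entries of this column in rows of following nodes thus have an expected sum of squares $\Pr(\omega')\,\tilde{\mathrm O}(g^{14}\vartheta/\gamma_*)$.

We next sum $\Pr(\omega')\vartheta$ over the columns. At each selected node, the average of $c^\top\bar x_{\nu'}$ is at most $2\bar x_{\nu'}^\top\bar s_{\nu'}=\mathrm O(g^2\gamma_*)$. Lemma 4.1(ii) and the Cauchy–Schwarz inequality give $\mathbb E\sum_t|\Delta s_{t,j}|\le4\bar s_{0,j}\sqrt{T\ln n}$ over one run. Since $\bar x_0^\top\bar s_0=\mathrm O(g^2\gamma_*)$ and $N\sqrt T=\mathrm O(T)$,

$$\mathbb E\sum_{\text{columns}}\Pr(\omega')\,\vartheta=\tilde{\mathrm O}(NTg^2\gamma_*).$$

Treat the rows symmetrically, and let $\mathbf C'$ be the matrix that remains. Of any two nodes, at least one follows the other, so every entry has been covered. Therefore

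$$\mathbb E\|\mathbf C'\|_F^2=\tilde{\mathrm O}(NTg^{16}). \tag{18}$$

The expected total probability of the removed rows and columns is $\tilde{\mathrm O}(NTg^{-12})$. The terms $\sqrt\beta+\sqrt{\beta'}$ of Lemma 4.3 thus have an expected sum $\tilde{\mathrm O}(NTg^{-6})$. The nuclear norm of a matrix is at least the sum of those of its diagonal blocks. Steps 1 and 2 now give

$$\mathbb E\|\mathbf C'\|_*=\Omega(NT/\ln^4n). \tag{19}$$

*Step 4: the rank.* Let $\mathcal E$ be the set of components of $\bar z$ that exceed $g^{18}$ at some node of some run. By (8) and Lemma 4.1(ii), $\mathbb E|\mathcal E|\le K+4N\Lambda g^{-18}$. We have

$$x^{\circ\top}s^\circ=(Fx^\circ)^\top s^\circ+x^{\circ\top}Gs^\circ+s^{\circ\top}(I-F-G^\top)x^\circ .$$

Replacing $Fx^\circ$ by $F\Delta x$ and $Gs^\circ$ by $G\Delta s$ changes $\mathbf C'$ by a matrix of rank at most $|\mathcal E|$. Hence $\mathbf C'=\mathbf C_1+\mathbf C_2$, where $\mathbf C_2$ corresponds to $(F\Delta x)^\top s^\circ+x^{\circ\top}G\Delta s$ and, by (9),

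$$\mathbb E\operatorname{rank}\mathbf C_1=\mathrm O(NTg^{-17}).$$

By orthogonality of martingale increments, the expected sum of $\|F\Delta x\|^2+\|G\Delta s\|^2$ over a run is at most $\Lambda g^{-26}$. By (16) and Lemma 4.1(ii), that of $\|x^\circ\|^2+\|s^\circ\|^2$ over good outcomes is $\mathrm O(g^{18}\Lambda)$. Then (17) gives

$$\mathbb E\|\mathbf C_2\|_*=\mathrm O(N\Lambda g^{-2})=\mathrm O(NT/g).$$

Projecting onto the range of $\mathbf C_1$ shows that

$$\|\mathbf C'\|_*\le\sqrt{\operatorname{rank}\mathbf C_1}\;\|\mathbf C'\|_F+2\|\mathbf C_2\|_* .$$

With (18), we obtain $\mathbb E\|\mathbf C'\|_*=\tilde{\mathrm O}(NTg^{-1/2})$. This contradicts (19). $\square$

We can now dispense with the distribution of $L$.

**Proposition 4.5.** *There is a randomized predictor, depending only on the data fixed in Section 4.1, that reads a sketch, makes $\tilde{\mathrm O}(vK/g)$ queries and returns $\tilde\theta$ with $\|\tilde\theta\|_\infty\le3\ln n$. For every admissible $L$, the inequality $\Gamma(\tilde\theta,\theta^*)\le11n/g^2$ holds with probability at least $1/2$ over the sketch and the choices of the predictor.*

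*Proof.* First let $L$ have a finitely supported distribution. Apply Lemma 4.2, and then apply Lemma 4.4 repeatedly until the gap is below $g^{-2}$. The conditional mean of $\mathcal R$ is a nonnegative martingale, so the probability that it ever exceeds $\Lambda g^{-26}$ is $\tilde{\mathrm O}(1/g)$. Only $\mathrm O(\ln n)$ halvings are needed. Thus the target is reached within $\mathrm O(T\ln n)$ queries with probability $1-\mathrm o(1)$.

Return the rounding of a sample of $\theta^*$ from the final distribution. By Lemma 4.1(i) and Markov's inequality, the overall probability of success is at least $4/5-\mathrm o(1)$.

Now consider the deterministic rules that read a sketch, make at most this number of grid queries, and return a rounded vector of sup norm at most $3\ln n$. There are finitely many. For a given $L$, the success probability of each rule is a multiple of $2^{-2qn}$. The admissible subspaces therefore produce only finitely many vectors of success probabilities. Choose one representative for each.

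We have shown that, for every distribution on the representatives, some rule succeeds with probability at least $1/2$. By the minimax theorem for finite games, one mixture of rules does so for every representative, and hence for every admissible $L$. $\square$

## 5. Complexity results

**Proposition 5.1.** *For every $n$ and every subspace $L\subset\mathbb R^n$, vectors satisfying (3) can be computed with an expected number $\mathrm O(n^{1/2-1/6000})$ of queries.*

*Proof.* If $n$ is below an absolute constant, recover $P$ with $n$ queries and return $d=x^\sharp$, $\xi=x^\sharp-\frac14e$ and $\eta=s^\sharp-\frac14e$, as defined in the proof of Lemma 3.1. Otherwise use Algorithm 1, whose output is correct by Lemma 3.1(iv).

Define an ideal sequence by applying Step 2(c) to the exact solutions $\theta_k^*$. It depends only on $L$ and on the shifts $u$. Given the preceding ideal iterates, at most $n$ of the $n^3$ shifts put a grid point within $n^{-20}$ of a component of $\theta_k^*$. Hence the computed and ideal sequences coincide, except with probability at most $Bn^{-2}$.

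Condition on the shifts, and consider an ideal iterate with $v_k\le g^{-238}$. Let $v$ be the smallest element of $\mathcal V$ with $v\ge v_k$. Then $L$ is admissible, and the data of the predictor are independent of the sketches. By Proposition 4.5, the predictor succeeds for at least one sketch, except with probability at most $n^{-3}$. A union bound over $k$ shows that, with probability at least $1/2$, the two sequences coincide and every such iteration has a successful predictor.

On this event, Lemma 2.1 shows that such an iteration costs

$$\tilde{\mathrm O}\big(vK/g+1+K/(\sigma g)\big)=\tilde{\mathrm O}\big((v_k+1/B)K/g\big)$$

queries. The interleaving in Step 2(b) only adds a factor $\mathrm O(\ln^2n)$. By Lemma 3.1(i), these costs sum to $\tilde{\mathrm O}(K/g)$.

When $v_k>g^{-238}$, we rely on the corrector started from $\lambda$. By Lemma 3.1(iii), it costs $\tilde{\mathrm O}(K/B+Kv_k^{1/4}/\sqrt B)$. For these indices $v_k^{1/4}\le g^{179}v_k$, and $\sqrt B=g^{180}$. These costs also sum to $\tilde{\mathrm O}(K/g)$.

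The sketches and Step 2(a) cost $\tilde{\mathrm O}(K/g)$ as well. It remains to restart the phase whenever it exceeds this budget. $\square$

We now state the main result. Associate with (1) the subspace

$$L=\{(x,t):A^\top x=tb\},\qquad\text{for which}\qquad L^\perp=\{(Ay,-b^\top y):y\in\mathbb R^m\}.$$

**Theorem 5.2.** *Let $A\in\mathbb R^{n\times m}$ have full column rank and be accessible through the systems (2), with arbitrary positive definite $H$. Suppose that all other computations are free.*

*(i) For $\varepsilon\in(0,1/2]$, a randomized algorithm solves an expected number $\mathrm O(n^{1/2-1/6000}\log(1/\varepsilon))$ of systems and returns either*

$$x\ \text{ with }\ A^\top x=b,\ \ x\ge-\varepsilon e,\qquad\text{or}\qquad y\ \text{ with }\ b^\top y=-1,\ \ Ay\ge-\varepsilon e.$$

*In the second case, (1) has no solution with $\|x\|_1<1/\varepsilon$.*

*(ii) Suppose that $L$ or $L^\perp$ contains a vector $u$ with $e^\top u=1$ and $u\ge\alpha e$, where $\alpha>0$ need not be known. Then an expected number $\mathrm O(n^{1/2-1/6000}\log(1/\alpha))$ of systems yields either a solution $x>0$ of (1), or an exact Farkas certificate $y$ with $Ay>0$ and $b^\top y<0$.*

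*Proof.* A query asks for the minimizer of a strictly convex quadratic function on $L$. For fixed $t$, the minimizer in $x$ is given by a system (2) whose right-hand side is affine in $t$. Two Newton systems and a scalar minimization therefore answer the query. The same holds for any positive diagonal rescaling of $L$.

We maintain $\xi^r\in L$, $\eta^r\in L^\perp$ and $d^r>0$ with

$$\xi^r+2^{-r}e\ge d^r,\qquad\eta^r+2^{-r}e\ge(d^r)^{-1}, \tag{20}$$

starting from $\xi^0=\eta^0=0$ and $d^0=e$. Let $D=\operatorname{diag}(d^r)$, and apply Proposition 5.1 to $D^{-1}L$ to obtain $(\xi,\eta,d)$. Then

$$d^{r+1}=Dd,\qquad\xi^{r+1}=D\xi+\tfrac12\xi^r,\qquad\eta^{r+1}=D^{-1}\eta+\tfrac12\eta^r$$

satisfy (20) at the index $r+1$.

For (i), stop when $2^{-r}\le\varepsilon/2$. By (20), both vectors are at least $-\frac\varepsilon2e$, and the last component of one of them is at least $1/2$. Dividing this vector by its last component gives $(x,1)$ or $(Ay,1)$. In the second case, one more system recovers $y$ from $Ay$. Every solution of (1) then satisfies $-1=x^\top Ay\ge-\varepsilon\|x\|_1$.

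For (ii), stop when $\xi^r>0$ or $\eta^r>0$. If $u\in L^\perp$, multiplying the first inequality of (20) by $u^\top$ gives $d^r\le2^{-r}\alpha^{-1}e$. The second then gives $\eta^r\ge(2^r\alpha-2^{-r})e$, which is positive once $4^{-r}<\alpha$. The case $u\in L$ is symmetric. $\square$

The same exponent holds for optimization, with one more logarithm.

**Corollary 5.3.** *In the same model, suppose that (1) is feasible and that all its solutions satisfy $\|x\|_1\le\rho$, with $\rho\ge1$ known. Let $\|f\|_\infty\le1$, let $f^*$ be the minimum of $f^\top x$ subject to (1), and let $\varepsilon\in(0,1/2]$. An expected number $\mathrm O(n^{1/2-1/6000}\log^2(\rho/\varepsilon))$ of systems yields $x$ with $A^\top x=b$, $x\ge-\varepsilon e$ and $f^\top x\le f^*+\varepsilon$.*

*Proof.* For $\tau\in[-\rho,\rho]$, consider the subspace

$$\{(x,x_0,t):A^\top x=tb,\ x_0=t\tau-f^\top x\}.$$

After elimination of $x_0$, a query again costs two systems (2). Apply the proof of Theorem 5.2(i) with the tolerance $\varepsilon/(4\rho)$. The first outcome gives an $\varepsilon$-feasible point with $f^\top x\le\tau+\varepsilon/2$. The second proves $\tau<f^*$, since otherwise there would be a nonnegative solution with $\|x\|_1+x_0\le3\rho$. Bisection on $\tau$, down to an interval of length $\varepsilon/2$, completes the proof. $\square$

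## 6. Conclusion

When only Newton systems are counted, linear feasibility can be settled to accuracy $\varepsilon$ with an expected number $\mathrm O(n^{1/2-1/6000}\log(1/\varepsilon))$ of them. In particular, no lower bound of order $\sqrt n\log(1/\varepsilon)$ holds for randomized algorithms in this model. Keeping the barrier and regularization parameters fixed during a phase is what allows the same sketches to remain useful throughout it.

The gain in the exponent is far too small to be seen in computations, and the predictor is not a practical procedure. We do not know whether an exponent below $1/2$ can be reached with diagonal matrices $H$ only, or with a polynomial amount of additional computation. The optimal exponent, and the extension to nonlinear constraints such as those of [4], also remain open.
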